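\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hD}{\widehat{D}}

\title{The Capacity Region Of Multiple Threshold Schemes With Unequal Shares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the sharing of several independent secrets, each with its own threshold, when the shares and the secrets may all have different lengths. Decoding and secrecy are perfect, and the thresholds have no ramp gap. For every number of participants and every array of thresholds, we determine the whole region of share lengths, secret lengths and dealer randomness, up to scaling and closure. The result holds under the weak secure condition, and more generally for any prescribed family of jointly protected sets of secrets. Under the weak condition, Wu, Liu and Kang had found the information ratio in three cases and left the region open.

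The region is an explicit polyhedral cone. The converse uses only Shannon-type inequalities, and a multiple of every rational point is attained by an explicit linear scheme. For the weak condition with thresholds at least two, we list all facets of the cone of share and secret lengths. Their number can be exponential in the number of participants, even up to relabelling. The information ratio of every structure follows in closed form.

We also determine the region when any $r$ participants must in addition learn nothing about all the secrets together, where $r$ is smaller than every threshold. In this case the least randomness can depend on the share lengths, and we give the exact trade-off.
\end{abstract}

\section{introduction}

In a threshold scheme, a dealer hands one share to each of $N$ participants so that any $t$ shares reveal a secret and fewer shares say nothing about it \cite{shamir}. Its two basic costs are the lengths of the shares and the randomness consumed by the dealer \cite{blundo}. For a single secret both are well understood.

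With several secrets, the costs depend on what is to be hidden. The strong secure condition hides jointly all the secrets that a coalition is not entitled to. For independent secrets, separate encoding is then optimal, as shown by De Santis and Masucci \cite{desantis}. The weak secure condition hides each secret on its own. One polynomial can then carry up to $t$ secrets of threshold $t$ \cite{mceliece,karnin}. Herranz, Ruiz and S\'aez \cite{herranz} showed that secrets with different thresholds still add up in every share.

In \cite{wu}, Wu, Liu and Kang studied the weak condition for arbitrary arrays of thresholds. They found the average information ratio and two randomness ratios. They found the information ratio in three cases: no threshold $t$ carries more than $t$ secrets; every threshold $t$ in use carries at least $t$; or exactly one threshold $t$ carries more than $t$. Behind the information ratios lies a larger object, the cone of all feasible share lengths and secret lengths. They gave three families of bounds on this cone, and one further inequality, with unequal weights on three shares, whose generalization they left open. As a next step they proposed computing the Shannon outer bound for a structure with four participants and twelve secrets.

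The closest results on unequal shares come from symmetric multilevel diversity coding, where there is one message for each threshold. Without secrecy, the rate region was found by Yeung and Zhang \cite{yz}, and Guo and Yeung \cite{gy} reduced it to a finite irredundant list of inequalities. Joint secrecy against a fixed number of shares was introduced in \cite{bala}, and its rate region was found in \cite{jml}. Guo, Tian, Liu and Yeung \cite[Theorem 2]{gtly} found the rate region when each message up to some level is hidden from all coalitions below its threshold and the later messages are unprotected. None of these models has several individually protected secrets with a common threshold, which is the source of the difficulty in \cite{wu}.

In this paper, we keep the independent secrets, exact thresholds and perfect secrecy of \cite{wu}, and determine the entire region of share lengths, secret lengths and randomness (Theorem \ref{th:region}). We allow any family of protected sets of secrets, so the theorem covers the weak condition, the strong condition, and the settings of \cite{yz} and \cite[Theorem 2]{gtly}. Besides the bound of \cite{herranz} and a bound on the randomness, one family of inequalities is enough. We call them staircase-bounds.

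For the converse, we show that uniform matroids, weighted by the protected secret lengths, can be subtracted from the entropy function of the shares, and simultaneously from its conditional versions, without leaving the polymatroid cone. The subset inequality of Yeung and Zhang then applies to what remains. For the achievability, every protected secret is masked by a polynomial of its own threshold. The symbols that do not fit there are carried by unused randomness of lower thresholds or by unprotected erasure codes.

For the weak condition with thresholds at least two, we then decide exactly which bounds are facets (Theorem \ref{th:facets}). This includes the computation proposed in \cite{wu}. The information ratio is read off from one ray of secret lengths (Corollary \ref{cor:ratio}). Finally, we add joint secrecy against $r$ participants, with $r$ below every threshold, and obtain the exact trade-off between shares and randomness (Theorem \ref{th:private}).

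\section{problem formulation}

\subsection{system model}
Write $[N]=\{1,\ldots,N\}$. The access structure array $\T$ lists the thresholds of the secrets. For $t\in[N]$, let $n_t\geq0$ be the number of its entries equal to $t$. The corresponding secrets $S_{t,1},\ldots,S_{t,n_t}$ form \emph{level} $t$. We write $\Ss_{\leq t}$ for the secrets of levels at most $t$, and $\Ss$ for all the secrets, of which there is at least one. The shares are $P_1,\ldots,P_N$, and $P_A=(P_i)_{i\in A}$. All alphabets are finite.

\begin{Definition}[Multiple Threshold Scheme]\label{def:scheme}\normalfont
Let $\F$ be a non-empty family of sets of secrets. A scheme for the structure $(N,\T,\F)$ is a joint distribution of the secrets and the shares with the following properties.
\begin{enumerate}
\item Independence: $H(\Ss)=\sum_{t,j}H(S_{t,j})$.
\item The decodable condition: $H(\Ss_{\leq|A|}|P_A)=0$ for all $A\subseteq[N]$.
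\item The secure condition: for all $F\in\F$ and $A\subseteq[N]$, the tuple of those secrets in $F$ whose thresholds exceed $|A|$ is independent of $P_A$.
\end{enumerate}
The scheme is \emph{$r$-private} if also $I(\Ss;P_B)=0$ whenever $|B|=r$.
\end{Definition}

The weak secure condition is the case where $\F$ consists of all singletons. The strong one is $\F=\{\Ss\}$, and $\F=\{\emptyset\}$ imposes no secrecy. Every scheme is $0$-private.

\begin{Definition}[Capacity Region]\normalfont
A triple $(R,s,\rho)$ is \emph{achieved} by a scheme if
\[
H(P_i)\leq R_i,\qquad H(S_{t,j})=s_{t,j},\qquad H(P_{[N]})-H(\Ss)\leq\rho
\]
for all $i,t,j$. The \emph{capacity region} $\mathcal R$ is the closure of the set of positive multiples of achieved triples. The \emph{size cone} $\mathcal I$ is its projection onto $(R,s)$. The $r$-private capacity region is defined in the same way from $r$-private schemes.
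\end{Definition}

The information ratio $\sigma$ is the infimum of $\max_iH(P_i)/\min_{t,j}H(S_{t,j})$ over schemes with non-constant secrets.

The following functions of $s$ are used throughout. The total length of level $t$ and its largest protected length are
\begin{equation}
M_t=\sum_{j\in[n_t]}s_{t,j},\qquad m_t=\max_{F\in\F}\sum_{j:S_{t,j}\in F}s_{t,j}.
\end{equation}
Under the weak condition $m_t=\max_js_{t,j}$, with $m_t=0$ for an empty level. Put $m=\sum_tm_t$, $D_0=\hD_0=0$, and
\begin{equation}\label{eq:D}
D_t=\sum_{v\in[t]}(M_v-vm_v),\quad \hD_t=\max_{0\leq v\leq t}D_v,\quad b_t=\hD_t-\hD_{t-1},\quad \rho_0=\hD_N-D_N.
\end{equation}

\begin{Remark}\normalfont
A code of threshold $t$ with $m_t$ symbols per share has room for $tm_t$ symbols. Thus $D_t$ is the net overflow of the first $t$ levels. The number $b_t\geq0$ is the overflow at level $t$ that remains after all spare room at lower levels has been used, and $\rho_0$ is the room left over at the end.
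\end{Remark}

\subsection{lower bound}\label{sec:lower}
A \emph{polymatroid} is a non-decreasing submodular set function $h$ with $h(\emptyset)=0$. On the ground set $[N]$, monotonicity and submodularity are equivalent to the elemental inequalities \cite[Chapter 14]{yeung}
\begin{align}
h(A\cup\{i\})+h(A\cup\{j\})-h(A\cup\{i,j\})-h(A)&\geq0,\label{eq:el1}\\
h([N])-h([N]\setminus\{i\})&\geq0,\label{eq:el2}
\end{align}
where $i\neq j$ and $i,j\notin A$ in \eqref{eq:el1}.

The converse in Section \ref{sec:converse} uses no other property of entropy. It therefore holds for every polymatroid on the secrets and shares that satisfies the equations of Definition \ref{def:scheme}. The \emph{Shannon outer bound} is the projection of the cone of these polymatroids onto the values of the single shares and single secrets. For the weak condition it is denoted by $\mathrm{proj}_{\mathbf h_I}(\Gamma_{N+|\T|}\cap\mathcal C_{0,1,3})$ in \cite{wu}.

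\subsection{linear scheme}
A scheme is \emph{linear} if all secrets and shares are linear functions of one uniform vector over a finite field $\mathbb F_q$. Entropies are then taken to base $q$. We only need two facts about a uniformly random polynomial of degree less than $k$: its values at up to $k$ distinct points are independent and uniform, and any $k$ such values determine it. For $k=0$ the polynomial is zero.

\section{capacity region}

\subsection{converse}\label{sec:converse}
We first remove from the entropy function the part that is forced by secrecy.

\begin{Lemma}[Residual Polymatroids]\label{lem:residual}
For any scheme and any $0\leq t\leq N$, the function
\begin{equation}
h_t(A)=H(P_A|\Ss_{\leq t})-\sum_{v>t}m_v\min(|A|,v)
\end{equation}
is a polymatroid on $[N]$. Moreover,
\begin{equation}\label{eq:shift}
h_t(A)=h_0(A)-D_t\qquad\text{whenever }|A|\geq t.
\end{equation}
\end{Lemma}
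\begin{IEEEproof}
Let $X$ be the level-$v$ part of a set in $\F$ that attains $m_v$, and let $|A|=v-1$. Then $X$ is independent of $P_A$, and it is determined by $P_A$ together with any one further share. For distinct $i,j\notin A$ we get, as in \cite[Lemma 1]{wu},
\begin{equation}\label{eq:mi}
I(P_i;P_j|P_A)=I(P_i;P_j,X|P_A)\geq I(P_i;X|P_A)=m_v.
\end{equation}
For $v=N$ we get instead $H(P_i|P_{[N]\setminus\{i\}})\geq I(P_i;X|P_{[N]\setminus\{i\}})=m_N$.

For the function $\min(|A|,v)$, the left side of \eqref{eq:el1} is $1$ if $|A|=v-1$ and $0$ otherwise. The left side of \eqref{eq:el2} is $1$ if $v=N$ and $0$ otherwise.

Now consider \eqref{eq:el1} for $h_t$. If $|A|<t$, its left side is $I(P_i;P_j|P_A,\Ss_{\leq t})\geq0$. If $|A|\geq t$, then $P_A$ determines $\Ss_{\leq t}$, so the left side is $I(P_i;P_j|P_A)-m_{|A|+1}$, which is non-negative by \eqref{eq:mi}. Likewise, the left side of \eqref{eq:el2} is $H(P_i|P_{[N]\setminus\{i\}})-m_N\geq0$ if $t<N$, and a conditional entropy if $t=N$. So $h_t$ is a polymatroid.

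For $|A|\geq t$ we have $H(P_A|\Ss_{\leq t})=H(P_A)-\sum_{v\leq t}M_v$, and $\min(|A|,v)=v$ for $v\leq t$. This gives \eqref{eq:shift}.
\end{IEEEproof}

\begin{Lemma}\label{lem:simple}
Every achieved triple satisfies
\begin{align}
R_i&\geq m\qquad(i\in[N]),\label{eq:dtb}\\
\rho&\geq\rho_0.\label{eq:rand}
\end{align}
\end{Lemma}
\begin{IEEEproof}
We have $0\leq h_0(\{i\})=H(P_i)-m$. For every $0\leq t\leq N$, \eqref{eq:shift} gives
$0\leq h_t([N])=H(P_{[N]})-H(\Ss)+D_N-D_t$.
\end{IEEEproof}

Under the weak condition, \eqref{eq:dtb} is the different-threshold-bound of \cite{herranz,wu}. To treat several shares with unequal weights we use the subset inequality of Yeung and Zhang \cite{yz}, in the following form.

\begin{Lemma}[Yeung--Zhang Inequality]\label{lem:yz}
Let $\lambda_1,\ldots,\lambda_n>0$. For $t\in[n]$, let $f_t$ be the largest $f>0$ with $\sum_j\min(\lambda_j,f)\geq tf$. Then $\sum_j\lambda_j=f_1\geq\cdots\geq f_n$. There are random sets $U_t\subseteq[n]$ with $|U_t|=t$ and $\Pr(j\in U_t)=\min(1,\lambda_j/f_t)$ such that every polymatroid $h$ on $[n]$ satisfies
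\[
f_t\,\E h(U_t)\geq f_{t+1}\,\E h(U_{t+1})\qquad(1\leq t<n).
\]
\end{Lemma}
\begin{IEEEproof}
We need the statement for polymatroids that may not be entropic, so a full proof is given in Appendix \ref{app:yz}.
\end{IEEEproof}

Only finitely many weight vectors will be needed.

\begin{Definition}[Staircase]\label{def:stair}\normalfont
A staircase consists of integers $0=u_0<u_1<\cdots<u_p\leq N$ and $0=\beta_0\leq\beta_1\leq\cdots\leq\beta_p=u_p$, where $p\geq1$ and $\beta_i<u_i$ for $1\leq i<p$. Its \emph{steps} are $u_1,\ldots,u_p$. Its heights $g_1>\cdots>g_p$ are defined by
\begin{equation}\label{eq:g}
g_p=1,\qquad (u_i-\beta_i)g_i=(u_{i+1}-\beta_i)g_{i+1}\quad(1\leq i<p).
\end{equation}
Its share weights and level weights are
\[
\lambda_j=g_i\quad(\beta_{i-1}<j\leq\beta_i),\qquad \gamma_t=g_i\quad(u_{i-1}<t\leq u_i).
\]
Both are zero at indices above $u_p$. We write $\Lambda=\sum_j\lambda_j$.
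\end{Definition}

Downward induction on $\beta$, using \eqref{eq:g}, gives
\begin{equation}\label{eq:tail}
\sum_{j>\beta}\lambda_j=(u_i-\beta)g_i\qquad(\beta_{i-1}\leq\beta\leq\beta_i).
\end{equation}
Since $\lambda_j\geq g_i$ exactly when $j\leq\beta_i$, it follows that
\begin{equation}\label{eq:cap}
\sum_j\min(\lambda_j,g_i)=\beta_ig_i+(u_i-\beta_i)g_i=u_ig_i.
\end{equation}
Each term on the left is at most $g_i$. Dropping the terms in a set $A$, we obtain
\begin{equation}\label{eq:hall}
\sum_{j\notin A}\lambda_j\geq(t-|A|)\gamma_t\qquad(A\subseteq[N],\ t\in[N]).
\end{equation}
In particular, $\Lambda-t\gamma_t\geq0$.

\begin{Lemma}[Staircase-Bound]\label{lem:stair}
For every staircase and every permutation $\pi$ of $[N]$, every achieved triple satisfies
\begin{equation}\label{eq:stair}
\sum_{j\in[N]}\lambda_jR_{\pi(j)}\geq\sum_{t\in[N]}\big(\gamma_tM_t+(\Lambda-t\gamma_t)m_t\big).
\end{equation}
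Equivalently,
\begin{equation}\label{eq:stair2}
\sum_{j\in[N]}\lambda_j(R_{\pi(j)}-m)\geq\sum_{i\in[p]}g_i(D_{u_i}-D_{u_{i-1}}).
\end{equation}
\end{Lemma}
\begin{IEEEproof}
Relabel the participants so that $\pi$ is the identity. Apply Lemma \ref{lem:yz} to $\lambda_1,\ldots,\lambda_n$ with $n=u_p$, and put
\[
\Psi_t=f_t\big(\E h_0(U_t)-\hD_t\big)\qquad(t\in[n]).
\]
Fix $t$ and choose $v\leq t$ with $D_v=\hD_t$. By Lemma \ref{lem:residual}, $\Psi_t=f_t\,\E h_v(U_t)\geq0$. If $t<n$, Lemma \ref{lem:yz} for the polymatroid $h_v$ gives
\[
\Psi_t\geq f_{t+1}\,\E h_v(U_{t+1})=f_{t+1}\big(\E h_0(U_{t+1})-\hD_t\big)=\Psi_{t+1}+f_{t+1}b_{t+1}.
\]
Therefore
\[
\sum_j\lambda_j(H(P_j)-m)=f_1\,\E h_0(U_1)=\Psi_1+f_1b_1\geq\sum_{t\in[n]}f_tb_t.
\]
By \eqref{eq:cap}, $f_{u_i}\geq g_i$, so $f_t\geq\gamma_t$ for all $t\in[n]$. Also $b_t\geq0$, and $\gamma$ is non-increasing with $\gamma_{N+1}=0$. Summation by parts gives
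\begin{equation}\label{eq:abel}
\sum_t\gamma_tb_t=\sum_t(\gamma_t-\gamma_{t+1})\hD_t\geq\sum_t(\gamma_t-\gamma_{t+1})D_t=\sum_t\gamma_t(M_t-tm_t).
\end{equation}
The last sum is the right side of \eqref{eq:stair2}. Adding $\Lambda m$ to both sides gives \eqref{eq:stair}.
\end{IEEEproof}

\begin{Remark}\normalfont
Under the weak condition, a staircase with one step gives the threshold-sum-difference-bound of \cite{wu}. Taking all thresholds as steps, with $\beta_1=\cdots=\beta_{p-1}=0$, gives the threshold-product-bound. For $N=3$, the steps $(2,3)$ with $\beta_1=1$ give
\[
2R_1+R_2+R_3\geq2M_2+M_3+m_3,
\]
which is the isolated inequality of \cite{wu}.
\end{Remark}

\subsection{achievability}
Each participant spends $m$ symbols on secrecy. We first divide the remaining space among the levels that overflow. In this subsection $R_1\leq\cdots\leq R_N$, $x_j=R_j-m$, and $u_1<\cdots<u_p$ are the levels $t$ with $b_t>0$. We allow $p=0$.

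\begin{Lemma}[Allocation]\label{lem:alloc}
Let $s\geq0$. Suppose that \eqref{eq:dtb} holds, and that \eqref{eq:stair} holds for all staircases whose steps lie in $\{u_1,\ldots,u_p\}$. Then there are $0=y_0<y_1<\cdots<y_p$ such that, for all $i\in[p]$,
\begin{equation}\label{eq:alloc}
y_i\leq x_{u_i}\quad\text{and}\quad\sum_{j\in[u_i]}w_{i,j}=b_{u_i},\qquad\text{where }w_{i,j}=\min(x_j,y_i)-\min(x_j,y_{i-1}).
\end{equation}
If $R$ and $s$ are rational, so are the $y_i$.
\end{Lemma}
\begin{IEEEproof}
The $y_i$ are chosen one after another, and a failure produces a violated staircase-bound. See Appendix \ref{app:alloc}.
\end{IEEEproof}

Note that $w_{i,j}$ is non-decreasing in $j$ and equals $y_i-y_{i-1}$ for $j\geq u_i$.

We describe the scheme with an integer parameter $r\geq0$. This section needs only $r=0$, and Section \ref{sec:private} uses $r>0$. Let $\T+r$ be the array obtained by raising every threshold by $r$. We keep the labels of the secrets, so level $t$ now has threshold $t+r$. All quantities in \eqref{eq:D} still refer to $(N,\T,\F)$.

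Assume that $R$, $s$ and the $y_i$ are non-negative integers satisfying \eqref{eq:dtb} and \eqref{eq:alloc}. For $N<j\leq N+r$, put $w_{i,j}=y_i-y_{i-1}$.
\begin{enumerate}
\item \emph{Polynomials.} For $t\in[N]$, draw $\phi_t$ of degree less than $(t+r)m_t$. For $i\in[p]$, draw $\psi_i$ of degree less than $b_{u_i}+r(y_i-y_{i-1})$. All are uniform and independent. We say that $\phi_t$ has level $t$ and $\psi_i$ has level $u_i$.
\item \emph{Shares.} Participant $j\in[N+r]$ receives $m_t$ values of each $\phi_t$ and $w_{i,j}$ values of each $\psi_i$. All these evaluation points are distinct. Let $\alpha_1,\alpha_2,\ldots$ be further distinct points.
\item \emph{Coordinates.} The coordinates of $\phi_t$ are the values $\phi_t(\alpha_\ell)$ with $\ell\leq tm_t$, and those with $\ell>M_t$ are called \emph{spare}. The coordinates of $\psi_i$ are the values $\psi_i(\alpha_\ell)$ with $\ell\leq b_{u_i}$, and all of them are spare.
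\item \emph{Secrets.} For $t=1,\ldots,N$ in turn and $\ell\in[M_t]$, put
\begin{equation}\label{eq:X}
X_{t,\ell}=\begin{cases}\phi_t(\alpha_\ell),&\ell\leq tm_t,\\ \phi_t(\alpha_\ell)+Z_{t,\ell},&\ell>tm_t,\end{cases}
\end{equation}
where $Z_{t,\ell}$ is a spare coordinate of level at most $t$ that has not been used before. Cut $X_{t,1},\ldots,X_{t,M_t}$ into blocks of lengths $s_{t,1},\ldots,s_{t,n_t}$. These blocks are the secrets of level $t$.
\end{enumerate}

\begin{Lemma}\label{lem:scheme}
The construction can be carried out over any finite field whose order is at least twice the total number of share and secret symbols. It gives an $r$-private linear scheme for $(N+r,\T+r,\F)$ with $H(S_{t,j})=s_{t,j}$. Share $j$ has $\min(R_j,m+y_p)$ symbols if $j\leq N$, and $m+y_p$ symbols otherwise. Moreover,
\begin{equation}\label{eq:used}
H(P_{[N+r]})-H(\Ss)\leq\rho_0+r(m+y_p).
\end{equation}
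\end{Lemma}
\begin{IEEEproof}
The conditions are verified in Appendix \ref{app:scheme}.
\end{IEEEproof}

\begin{Remark}\normalfont
Placing several secrets on one polynomial is classical \cite{mceliece,karnin}. Filling the randomness of a lower level with data of a higher level is the idea of the group pairwise coding in \cite{gtly}, whose pseudo-message lengths are a special case of the $b_t$. It also underlies the two-level matrix $B(N,T_1,T_2)$ of \cite{wu}. The mask $\phi_t(\alpha_\ell)$ in \eqref{eq:X} keeps the transferred symbols protected, for any number of levels and for unequal shares.

For example, take the weak condition, $N=3$, $\T=(3,3,3,3,2,2,2)$, unit secrets, $r=0$ and $R=(2,3,4)$. Everyone receives one value of $\phi_2$ and one of $\phi_3$. Participants $2$ and $3$ receive a uniform symbol $Z$, and participant $3$ receives another one, $Z'$. The secrets are $\phi_2(\alpha_1)$, $\phi_2(\alpha_2)$, $\phi_2(\alpha_3)+Z$ and $\phi_3(\alpha_1)$, $\phi_3(\alpha_2)$, $\phi_3(\alpha_3)$, $\phi_3(\alpha_4)+Z'$.
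\end{Remark}

The two directions now meet.

\begin{Theorem}\label{th:region}
For every structure $(N,\T,\F)$, the capacity region $\mathcal R$ is the set of triples $(R,s,\rho)$ with $s\geq0$ such that
\[
\rho\geq\rho_0,\qquad R_i\geq m,\qquad \sum_j\lambda_jR_{\pi(j)}\geq\sum_t\big(\gamma_tM_t+(\Lambda-t\gamma_t)m_t\big)
\]
for all $i\in[N]$, all staircases and all permutations $\pi$. It is a rational polyhedral cone, and a positive multiple of each of its rational points is achieved by a linear scheme. The size cone $\mathcal I$ equals the Shannon outer bound.
\end{Theorem}
\begin{IEEEproof}
The condition $\rho\geq\rho_0$ says that $\rho\geq\sum_{t>v}(tm_t-M_t)$ for all $0\leq v\leq N$. Thus each $m_t$, which is a maximum of finitely many linear forms, occurs only on right sides and only with non-negative coefficients. So the stated set is a rational polyhedral cone. It contains $\mathcal R$ by Lemmas \ref{lem:simple} and \ref{lem:stair}.

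Given a rational point of this cone, sort the shares, apply Lemma \ref{lem:alloc}, and clear denominators. Lemma \ref{lem:scheme} with $r=0$ achieves the resulting multiple. Rational points are dense in the cone, so the cone equals $\mathcal R$.

The Shannon outer bound lies in $\mathcal I$ because the converse holds for polymatroids. For the reverse inclusion, append independent uniform symbols to the shares of the scheme above until $H(P_i)=R_i$ for all $i$. This preserves Definition \ref{def:scheme}. So the Shannon outer bound, which is a closed cone, contains every rational point of $\mathcal I$.
\end{IEEEproof}

\section{facets and information ratio}

\subsection{facets under the weak secure condition}
Call level $t$ \emph{overloaded} if $n_t>t$. A \emph{selection} picks an index $j_t\in[n_t]$ in each non-empty level. In the next theorem, sums over $t$ run over the non-empty levels.

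\begin{Theorem}\label{th:facets}
Assume the weak secure condition and that all thresholds are at least $2$. Then the facets of $\mathcal I$ are given exactly by the following inequalities:
\begin{enumerate}
\item[(a)] $s_{t,j}\geq0$, for every secret;
\item[(b)] $R_i\geq\sum_ts_{t,j_t}$, for every participant and every selection;
\item[(c)] $\sum_j\lambda_jR_{\pi(j)}\geq\sum_t\big(\gamma_tM_t+(\Lambda-t\gamma_t)s_{t,j_t}\big)$, for every permutation, every selection, and every staircase all of whose steps are overloaded.
\end{enumerate}
Different choices in (c) may give the same inequality.
\end{Theorem}
\begin{IEEEproof}
The inequalities are valid by Theorem \ref{th:region}. If $b_t>0$, then $M_t>tm_t$, so level $t$ is overloaded. Hence (a)--(c) imply the hypotheses of Lemma \ref{lem:alloc}, and they describe $\mathcal I$ by the argument used for Theorem \ref{th:region}. Appendix \ref{app:facets} shows that each of them is a facet.
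\end{IEEEproof}

\begin{Corollary}\label{cor:count}
Assume the weak secure condition, $N\geq2$, $n_1=0$, and $n_t>t$ for $2\leq t\leq N$. Identify facets that differ by a relabelling of the participants or of the secrets within levels. Then the facets of type (c) correspond bijectively to the staircases with $u_1\geq2$. Their number is at least the Catalan number $\frac1N\binom{2N-2}{N-1}$.
\end{Corollary}
\begin{IEEEproof}
The smallest coefficient of a level-$t$ secret in (c) is $\gamma_t$. So the facet determines $(\gamma_2,\ldots,\gamma_N)$ up to scale. The steps are the places where $\gamma$ drops. The ratio $g_{i+1}/g_i=(u_i-\beta_i)/(u_{i+1}-\beta_i)$ then determines $\beta_i$. For the steps $2,3,\ldots,N$, the staircases are the non-decreasing sequences $\beta_1,\ldots,\beta_{N-2}$ with $0\leq\beta_i\leq i$, and these are counted by the stated Catalan number.
\end{IEEEproof}

\begin{Remark}\normalfont
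It was conjectured in \cite{wu} that a structure with four participants may already show every pattern of bounds. Although one formula covers all the facets of type (c), new coefficient patterns appear for every $N$. For example, $\beta_i=i$ above gives the share weights $(2^{N-2},\ldots,4,2,1,1)$. For unprotected messages of fixed lengths, an irredundant description of exponential size was obtained earlier in \cite{gy}.
\end{Remark}

\subsection{information ratio}
\begin{Corollary}\label{cor:ratio}
For every structure $(N,\T,\F)$,
\begin{equation}\label{eq:sigma}
\sigma=m+\sum_{t\in[N]}\frac{b_t}{t},
\end{equation}
where $m$ and $b_t$ are evaluated with all $s_{t,j}=1$. The infimum is attained by a linear scheme. Under the weak condition, $m$ is the number of distinct thresholds and $D_t=\sum_{v\leq t,\,n_v>0}(n_v-v)$.
\end{Corollary}
\begin{IEEEproof}
Scale the entropies of a scheme so that its shortest secret has length $1$, and let $R^*$ be the length of its longest share. The right sides of \eqref{eq:dtb} and \eqref{eq:stair} are non-decreasing in $s$. So these bounds hold with all $R_i=R^*$ and all $s_{t,j}=1$.

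Let $u_1<\cdots<u_p$ be the levels with $b_t>0$. If $p=0$, the lower bound is \eqref{eq:dtb}. Otherwise take these steps with $\beta_1=\cdots=\beta_{p-1}=0$. Then $g_i=u_p/u_i$ and $D_{u_i}-D_{u_{i-1}}=b_{u_i}$, so \eqref{eq:stair2} reads $R^*-m\geq\sum_ib_{u_i}/u_i$.

Conversely, $y_i=\sum_{l\leq i}b_{u_l}/u_l$ satisfies \eqref{eq:alloc} when all $R_j=m+y_p$. Clear denominators and apply Lemma \ref{lem:scheme} with $r=0$.
\end{IEEEproof}

\begin{Remark}\normalfont
Formula \eqref{eq:sigma} contains the three cases solved in \cite{wu}. For a case outside them, take the weak condition with $(n_2,n_3,n_4)=(3,1,7)$. Then $(D_2,D_3,D_4)=(1,-1,2)$ and $\sigma=3+\frac12+\frac14=\frac{15}4$. The best of the three lower bounds on $\sigma$ stated in \cite{wu} is $\frac{43}{12}$.
\end{Remark}

\section{randomness under joint privacy}\label{sec:private}
Under the weak condition, even one share may reveal a function of several secrets. Requiring $r$-privacy excludes this for coalitions of size up to $r$. Every structure whose thresholds all exceed $r$ can be written as $(N+r,\T+r,\F)$. In this section $r\geq1$ and $R_1\leq\cdots\leq R_{N+r}$, while $\mathcal I$ and $\rho_0$ refer to the base structure $(N,\T,\F)$. Put
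\begin{equation}
c=\frac{\rho-\rho_0}{r},\qquad R^c=\big(\min(R_1,c),\ldots,\min(R_N,c)\big).
\end{equation}

\subsection{converse}
A limit on the randomness acts as a limit on the useful length of every share.

\begin{Lemma}[Capped-Share-Bound]\label{lem:capped}
If an $r$-private scheme for $(N+r,\T+r,\F)$ achieves $(R,s,\rho)$, then $(R^c,s)\in\mathcal I$.
\end{Lemma}
\begin{IEEEproof}
Fix a set $B$ of $r$ participants. The function $H(\,\cdot\,|P_B)$ is a polymatroid on the secrets and the other $N$ shares. By $r$-privacy it agrees with $H$ on sets of secrets. Applying the decodable and secure conditions to the sets $A\cup B$ shows that it satisfies the conditions of $(N,\T,\F)$. By Section \ref{sec:converse},
\begin{equation}\label{eq:cond}
\big((H(P_j|P_B))_{j\notin B},\,s\big)\in\mathcal I\qquad\text{and}\qquad H(P_{[N+r]}|P_B)-H(\Ss)\geq\rho_0.
\end{equation}
The second statement gives $H(P_B)\leq\rho-\rho_0=rc$.

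Let $J=\{j\in[N+r]:R_j>c\}$ and $B_0=\{N+1,\ldots,N+r\}$. Recall that $\mathcal I$ is convex, symmetric in the shares, and closed under increasing the share lengths. If $|J|\leq r$, then $R^c=(R_1,\ldots,R_N)$, and \eqref{eq:cond} with $B=B_0$ proves the claim.

Otherwise $B_0\subseteq J$. Let $\pi$ be a uniform random permutation of $J$, extended by the identity, and put
\[
z_j=\E\,H(P_{\pi(j)}|P_{\pi(B_0)})\qquad(j\in[N]).
\]
By \eqref{eq:cond} and convexity, $(z,s)\in\mathcal I$. For $j\notin J$ we have $z_j\leq R_j=R^c_j$. For $0\leq k\leq r$, let $d_k$ be the average entropy of a share in $J$ given $k$ other shares in $J$. Then $d_0\geq\cdots\geq d_r$. For $j\in J\cap[N]$, the chain rule gives
\[
z_j=d_r\leq\frac{d_0+\cdots+d_{r-1}}r=\frac{\E H(P_{\pi(B_0)})}r\leq c=R^c_j.
\]
Hence $z\leq R^c$, and the claim follows.
\end{IEEEproof}

\subsection{achievability}
The scheme of Lemma \ref{lem:scheme} meets this bound.

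\begin{Theorem}\label{th:private}
Let $r\geq1$ and $R_1\leq\cdots\leq R_{N+r}$. A triple $(R,s,\rho)$ with $s\geq0$ lies in the $r$-private capacity region of $(N+r,\T+r,\F)$ if and only if $(R^c,s)$ satisfies the bounds \eqref{eq:dtb} and \eqref{eq:stair} of $(N,\T,\F)$. A positive multiple of every rational point of this region is achieved by an $r$-private linear scheme.
\end{Theorem}
\begin{IEEEproof}
The stated condition is preserved by positive scaling and by limits, so it is necessary by Lemma \ref{lem:capped}.

Let a rational triple satisfy it. Apply Lemma \ref{lem:alloc} to $(R^c,s)$, clear denominators, and apply Lemma \ref{lem:scheme}. By \eqref{eq:dtb} and \eqref{eq:alloc}, $m+y_p\leq\min(R_N,c)$. So share $j$ has at most $R_j$ symbols for every $j\in[N+r]$. By \eqref{eq:used}, the randomness is at most $\rho_0+rc=\rho$.

For a real triple satisfying the condition, adding $\varepsilon>0$ to $\rho$ and to all $R_j$ makes \eqref{eq:dtb} and \eqref{eq:stair} strict. By continuity, the triple is a limit of rational triples satisfying the condition.
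\end{IEEEproof}

\begin{Remark}\normalfont
With $\F=\{\emptyset\}$ and unlimited randomness, Theorem \ref{th:private} describes the rate region of \cite{jml}. In contrast to Theorem \ref{th:region}, the least randomness can now depend on $R$. Take three participants, four unit secrets of threshold $3$, the weak condition and $r=1$. The conditions are $\min(R_1,\rho)\geq1$ and $\min(R_1,\rho)+\min(R_2,\rho)\geq4$. The least $\rho$ is $3$ for the shares $(1,3,3)$, and $2$ for the shares $(2,2,2)$.
\end{Remark}

\section{conclusions and future direction}
For independent secrets with exact thresholds, Shannon-type inequalities and linear schemes determine the whole region of share lengths, secret lengths and randomness. Table \ref{tab} gives the outcome for the weakly secure structure singled out in \cite{wu}, namely $N=4$ and $(n_2,n_3,n_4)=(3,4,5)$. Apart from non-negativity, its size cone has sixteen facets up to relabelling: the different-threshold-bound and the fifteen staircase-bounds in the table. The four starred entries are the threshold-sum-difference-bounds and the threshold-product-bound.

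\begin{table}[ht]
\caption{Staircase facets for four participants, with weights scaled to integers}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
steps & $\beta_1,\ldots,\beta_{p-1}$ & $(\lambda_1,\lambda_2,\lambda_3,\lambda_4)$ & $(\gamma_2,\gamma_3,\gamma_4)$\\
\hline
$(2)^*$ & none & $(1,1,0,0)$ & $(1,0,0)$\\
$(3)^*$ & none & $(1,1,1,0)$ & $(1,1,0)$\\
$(4)^*$ & none & $(1,1,1,1)$ & $(1,1,1)$\\
\hline
$(2,3)$ & $0$ & $(2,2,2,0)$ & $(3,2,0)$\\
$(2,3)$ & $1$ & $(2,1,1,0)$ & $(2,1,0)$\\
$(2,4)$ & $0$ & $(1,1,1,1)$ & $(2,1,1)$\\
$(2,4)$ & $1$ & $(3,1,1,1)$ & $(3,1,1)$\\
$(3,4)$ & $0$ & $(3,3,3,3)$ & $(4,4,3)$\\
$(3,4)$ & $1$ & $(3,2,2,2)$ & $(3,3,2)$\\
$(3,4)$ & $2$ & $(2,2,1,1)$ & $(2,2,1)$\\
\hline
$(2,3,4)^*$ & $0,0$ & $(3,3,3,3)$ & $(6,4,3)$\\
$(2,3,4)$ & $0,1$ & $(6,4,4,4)$ & $(9,6,4)$\\
$(2,3,4)$ & $0,2$ & $(2,2,1,1)$ & $(3,2,1)$\\
$(2,3,4)$ & $1,1$ & $(6,2,2,2)$ & $(6,3,2)$\\
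$(2,3,4)$ & $1,2$ & $(4,2,1,1)$ & $(4,2,1)$\\
\hline
\end{tabular}
\end{table}

Three questions are not addressed here. The first is the case in which each secret has its own ramp gap, where \eqref{eq:mi} is no longer available. The second is the case of dependent secrets. The third is the exact share length for secrets over a fixed small alphabet, since our schemes may need both scaling and a field that grows with the number of symbols.

\appendices

\section{proofs for capacity region}

\subsection{proof of Lemma \ref{lem:yz}}\label{app:yz}
We follow the fractional cover approach of \cite{jml}. The covers are supplied explicitly by Till\'e's elimination procedure for sampling with unequal probabilities \cite{tille}.

The function $f\mapsto\sum_j\min(1,\lambda_j/f)$ is continuous and non-increasing. It equals $n$ for small $f$ and tends to $0$ as $f\to\infty$. So the $f_t$ exist and are non-increasing, and the numbers $\theta_{t,j}=\min(1,\lambda_j/f_t)$ satisfy $\sum_j\theta_{t,j}=t$. For $f\geq\sum_j\lambda_j$ the function equals $\sum_j\lambda_j/f$, which gives $f_1=\sum_j\lambda_j$.

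All $\theta_{n,j}$ equal $1$, so we start with $U_n=[n]$. Suppose that $U_{t+1}$ has been constructed, and put $\eta_j=\theta_{t,j}/\theta_{t+1,j}$. Then
\[
f_{t+1}/f_t\leq\eta_j\leq1,
\]
with equality on the left whenever $\theta_{t+1,j}<1$. The indices with $\theta_{t+1,j}=1$ belong to $U_{t+1}$ almost surely, and $|U_{t+1}|$ is fixed. Hence $\sum_{j\in U_{t+1}}\eta_j$ is almost surely constant. It equals its mean, which is $\sum_j\theta_{t,j}=t$.

It follows that the numbers $1-\eta_j$, $j\in U_{t+1}$, sum to $1$. Delete one element of $U_{t+1}$ with these probabilities, and call the result $U_t$. Then $\Pr(j\in U_t)=\theta_{t+1,j}\eta_j=\theta_{t,j}$.

Condition on $U_{t+1}=V$, and put $\delta_j=h(V\cap[j])-h(V\cap[j-1])\geq0$ for $j\in V$. Submodularity gives $h(U)\geq\sum_{j\in U}\delta_j$ for every $U\subseteq V$. Thus
\[
\E[h(U_t)\,|\,U_{t+1}=V]\geq\sum_{j\in V}\eta_j\delta_j\geq\frac{f_{t+1}}{f_t}h(V).
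\]
Averaging over $V$ completes the proof.

\subsection{proof of Lemma \ref{lem:alloc}}\label{app:alloc}
The running maximum $\hD$ increases exactly at $u_1,\ldots,u_p$. Hence $b_{u_i}=D_{u_i}-D_{u_{i-1}}$, where $u_0=0$. Put $G_i(y)=\sum_{j\in[u_i]}\min(x_j,y)$. We need $G_i(y_i)-G_i(y_{i-1})=b_{u_i}$.

Suppose that $y_0,\ldots,y_{k-1}$ have been found. Then $y_{k-1}\leq x_{u_k}$, and $G_k$ is continuous, piecewise linear and strictly increasing on $[0,x_{u_k}]$. So a suitable $y_k$ exists, and is rational for rational data, unless
\begin{equation}\label{eq:fail}
G_k(x_{u_k})-G_k(y_{k-1})<b_{u_k}.
\end{equation}

Assume \eqref{eq:fail}. Put $\beta_i=|\{j:x_j<y_i\}|$ for $0\leq i<k$, and $\beta_k=u_k$. Since $x_1\geq0$, we have $\beta_0=0$. Since $y_i\leq x_{u_i}$, we have $\beta_i<u_i$ for $1\leq i<k$. The $\beta_i$ are non-decreasing, so they form a staircase with steps $u_1,\ldots,u_k$. Let $g_i$ and $\lambda_j$ be its heights and share weights.

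Because the $x_j$ are sorted, evaluating $G_i$ gives
\begin{align*}
b_{u_i}&=\sum_{\beta_{i-1}<j\leq\beta_i}x_j+(u_i-\beta_i)y_i-(u_i-\beta_{i-1})y_{i-1}\qquad(1\leq i<k),\\
b_{u_k}&>\sum_{\beta_{k-1}<j\leq\beta_k}x_j-(u_k-\beta_{k-1})y_{k-1}.
\end{align*}
Multiply the $i$-th relation by $g_i$ and add. The terms in $y_1,\ldots,y_{k-1}$ cancel by \eqref{eq:g}, and $y_0=0$. We obtain
\[
\sum_{i\in[k]}g_i(D_{u_i}-D_{u_{i-1}})>\sum_j\lambda_jx_j,
\]
which contradicts \eqref{eq:stair2}.

\subsection{proof of Lemma \ref{lem:scheme}}\label{app:scheme}
\emph{The construction is well defined.} Let $L$ be the total number of share symbols. The shares use $L$ points. The number of points $\alpha_\ell$ needed is the largest of the numbers $M_t$, $tm_t$ and $b_{u_i}$, and the last two kinds are at most $L$. So the field is large enough.

Write $a^+=\max(a,0)$. The levels up to $t$ request $\sum_{v\leq t}(M_v-vm_v)^+$ spare coordinates in total. They supply $\sum_{v\leq t}(vm_v-M_v)^++\hD_t$. Supply minus demand is $\hD_t-D_t\geq0$, so step 4 never runs out of spare coordinates.

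If level $t$ makes a request, then $M_t>tm_t$. In that case every coordinate of $\phi_t$ is itself a secret symbol, and none is spare. So $Z_{t,\ell}$ belongs to some $\psi_i$ with $u_i\leq t$, or to some $\phi_v$ with $v<t$.

\emph{Independence and $r$-privacy.} Fix a set $B$ of $r$ participants and a value of $P_B$. It contains exactly $rm_t$ values of $\phi_t$ and at most $r(y_i-y_{i-1})$ values of $\psi_i$. So, given this value, all coordinates are independent and uniform, and each $\phi_t$ is an affine function of its own coordinates.

Associate with $X_{t,\ell}$ the coordinate $\phi_t(\alpha_\ell)$ if $\ell\leq tm_t$, and the coordinate $Z_{t,\ell}$ otherwise. The associated coordinates are distinct. A symbol of the first kind equals its coordinate. A symbol of the second kind equals its coordinate plus an affine function of symbols of the first kind. Hence the secret symbols are a bijective function of their associated coordinates. They are therefore jointly uniform given each value of $P_B$. This proves that the secrets are independent, that $H(S_{t,j})=s_{t,j}$, and that the scheme is $r$-private.

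\emph{The decodable condition.} Any $t+r$ participants hold $(t+r)m_v$ values of $\phi_v$, so they recover $\phi_v$ for all $v\leq t$. The $u_i+r$ smallest of the numbers $w_{i,1},\ldots,w_{i,N+r}$ sum to $b_{u_i}+r(y_i-y_{i-1})$. So these participants also recover every $\psi_i$ with $u_i\leq t$. By \eqref{eq:X}, they recover all secrets of levels at most $t$.

\emph{The secure condition.} Fix $F\in\F$ and a coalition $A$. Let $Y_t$ be the tuple of symbols of the level-$t$ secrets in $F$. It has at most $m_t$ entries. Consider a level with $t+r>|A|$, and condition on $P_A$ and on all polynomials other than $\phi_t$. This fixes every $Y_v$ with $v<t$ and every $Z_{t,\ell}$.

The conditioning reveals only $|A|m_t\leq(t+r-1)m_t$ values of $\phi_t$. So the values of $\phi_t$ at up to $m_t$ further points remain independent and uniform. By \eqref{eq:X}, $Y_t$ is uniform given $P_A$ and $(Y_v)_{v<t}$. The chain rule, in increasing order of $t$, now shows that $(Y_t)_{t+r>|A|}$ is independent of $P_A$.

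\emph{Lengths.} Share $j$ has $m+\sum_iw_{i,j}$ symbols, and the sum telescopes to the stated value. The polynomials have $\sum_t(t+r)m_t+\hD_N+ry_p$ coefficients in total, and they determine all shares. Subtracting $H(\Ss)=\sum_tM_t$ gives \eqref{eq:used}.

\section{proof for facets}\label{app:facets}
We complete the proof of Theorem \ref{th:facets}. The cone $\mathcal I$ has full dimension, and it is described by the finite list (a)--(c). So it suffices to find, for each listed inequality, a point of $\mathcal I$ at which it is tight and at which every listed inequality that is not a positive multiple of it is strict.

For (a), give the chosen secret length $0$ and the others length $1$, and take all shares large. For (b), give the selected secrets length $1$ and the others length $1/2$. Put $R_i=m$ and take the other shares large. Every inequality in (c) has positive weight on at least two shares, so it is strict.

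For (c), fix a staircase with overloaded steps and a selection $(j_t)$. We may assume that $\pi$ is the identity.

\emph{The point.} Put
\[
Q=\{(\beta,i):i\in[p],\ \beta_{i-1}\leq\beta\leq\beta_i,\ \beta<u_i\},\qquad e_i=\sum_{\beta:(\beta,i)\in Q}(u_i-\beta)>0.
\]
Every $\beta\in\{0,\ldots,u_p-1\}$ occurs in some pair of $Q$.

We choose positive secret lengths level by level, in increasing order, so that $S_{t,j_t}$ is the unique longest secret of its level. At a non-empty level that is not a step, make the other secrets so short that $M_t-tm_t<0$. This is possible because $t\geq2$. At the step $t=u_i$, make the lengths so nearly equal that $M_t-tm_t>0$. This is possible because $n_t>t$. Then scale that level so that $D_{u_i}=e_1+\cdots+e_i$.

With these lengths, $b_{u_i}=e_i$ and all other $b_t$ are zero. Moreover, if $t$ is a non-empty level that is not a step, then $D_v<\hD_v$ for all $v\geq t$ before the next step, or for all $v\geq t$ if there is no next step. Finally, put $R_j=m+x_j$, where
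\[
x_j=|\{(\beta,i)\in Q:\beta<j\}|+\mathbf 1[j>u_p].
\]
All $s_{t,j}$ and all $x_j$ are positive, so (a) and (b) are strict.

\emph{The point lies in $\mathcal I$.} Take any inequality of type (c). Let $\lambda_j^*$ be its coefficient of $R_j$, and let $\gamma^*$, $\Lambda^*$ and $(j_t^*)$ be its other data. Property \eqref{eq:hall} is invariant under permuting the share weights. Together with \eqref{eq:abel}, it gives
\begin{equation}\label{eq:chain}
\sum_j\lambda_j^*x_j\geq\sum_{(\beta,i)\in Q}\sum_{j>\beta}\lambda_j^*\geq\sum_{(\beta,i)\in Q}(u_i-\beta)\gamma^*_{u_i}=\sum_t\gamma_t^*b_t\geq\sum_t\gamma_t^*(M_t-tm_t).
\end{equation}
The slack of the inequality is the difference between the two ends of \eqref{eq:chain}, plus
\begin{equation}\label{eq:sel}
\sum_t(\Lambda^*-t\gamma_t^*)(m_t-s_{t,j_t^*})\geq0.
\end{equation}
So the inequality holds. It is tight if and only if all of the following hold:
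\begin{enumerate}
\item[(i)] $\lambda_j^*=0$ for $j>u_p$;
\item[(ii)] $\sum_{j>\beta}\lambda_j^*=(u_i-\beta)\gamma_{u_i}^*$ for all $(\beta,i)\in Q$;
\item[(iii)] $\gamma_v^*=\gamma_{v+1}^*$ whenever $D_v<\hD_v$;
\item[(iv)] at each non-empty level, $j_t^*=j_t$ or $\Lambda^*=t\gamma_t^*$.
\end{enumerate}
The inequality that we fixed satisfies all four conditions, with (ii) given by \eqref{eq:tail}.

\emph{No other inequality is tight.} Assume (i)--(iv). For $i<p$, both $(\beta_i,i)$ and $(\beta_i,i+1)$ lie in $Q$. By (ii), the numbers $\gamma^*_{u_i}$ obey the recursion in \eqref{eq:g}. So $\gamma^*_{u_i}=\kappa g_i$ for some $\kappa\geq0$. By (i), (ii) and \eqref{eq:tail}, every tail sum of $\lambda^*$ is $\kappa$ times the corresponding tail sum of $\lambda$. Hence $\lambda^*=\kappa\lambda$ and $\kappa>0$.

Let $t$ be a non-empty level that is not a step. By (iii), $\gamma_t^*$ equals the value of $\gamma^*$ at the next step, or $\gamma_{N+1}^*=0$ if there is no next step. In both cases $\gamma_t^*=\kappa\gamma_t$. By (iv), the two selections agree wherever the selected term has a non-zero coefficient. Thus the tight inequality is $\kappa$ times the one that we fixed, and the proof is complete.

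\end{document}
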